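# Monotone kernel-based total sensitivity indices using random closures of the inputs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lamboni defined sensitivity indices by applying a kernel to the first-order and total ANOVA functionals of a model. His main structural theorem states that both indices increase with the set of inputs when the kernel is convex or concave. The statement about total indices is false as it stands. We construct new total functionals that have the same total variances as the classical ones and form a martingale indexed by the subsets of inputs. They are the first-order functionals of a random closure of the subset, and they are unique among functionals of this form. We then determine exactly the continuous kernels for which the first-order indices, or the new total indices, are monotone. The two classes coincide, and they strictly contain the convex and concave kernels. For Gaussian kernels on an interval we obtain the optimal parameter range, which is about 3.9 times the previous one. The construction is stable under errors in the Sobol' variances, with a dimension-free constant.

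## 1. Introduction

In global sensitivity analysis, the importance of a group of inputs is commonly summarized by its first-order (or closed) and total Sobol' indices [2, 3]. For vector-valued outputs one uses the generalized sensitivity indices (GSIs) [4, 5]. These indices lie in $[0,1]$ and grow with the group, and the first-order index never exceeds the total one. Extensions beyond the variance rely on contrasts [6], or on the maximum mean discrepancy (MMD) and the Hilbert–Schmidt independence criterion (HSIC) [7]. Recently, Bect and Zhu [8] studied the uncertainty functionals that decrease on average under conditioning, and Larsen and Alexanderian [9] proved that the HSIC is monotone for augmented kernels.

Lamboni [1] works with the ANOVA functionals (AFs) of the untransformed output. For a kernel $k$ and a centered random vector $G$ with an independent copy $G'$, put
$$
\mathcal D_k(G):=\big|\mathbb E[k(G,G')]-k(0,0)\big| .
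$$
Let $G_u^{fo}$ and $G_u^{tot}$ be the first-order and total AFs of a group $u$. For the convex or concave kernels of [1, Lemma 4], Theorem 1 of [1] asserts that
$$
\mathcal D_k(G_w^{fo})\le \mathcal D_k(G_u^{fo}),\qquad 
\mathcal D_k(G_w^{tot})\le \mathcal D_k(G_u^{tot}),\qquad w\subseteq u. \tag{1}
$$
The second inequality already fails for two binary inputs (Example 1). It can therefore be retained for these kernels only by changing the total AF.

We show that the total AF can be changed without altering the total Sobol' indices, and we find the weakest hypothesis on the kernel.

- Theorem 1 provides functionals $T_u$ that do not depend on any kernel. They satisfy $\mathbb E\|T_u\|^2=\mathbb E\|G_u^{tot}\|^2$. In the convex order, they dominate $G^{fo}_u$ and increase with $u$.
- Theorem 2 shows that, with $T_u$ in place of $G_u^{tot}$, each inequality in (1) is equivalent to the same explicit condition on $k$. For the first inequality, this sharpens [1] without any change of definition.

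The tools come from other fields. Nestedness of parametric submodular minimizers is due to Topkis [10]. The family "submodular cost minus $t$ times supermodular reward" is studied in contract theory [11, 12], and we integrate its value function as in the envelope theorem [13]. Our condition on kernels is a version, for centered laws, of Machina's local-utility criterion for risk aversion [14]. To our knowledge, the representation of total indices by random closures and its uniqueness are new.

Section 2 constructs the functionals, and Section 3 characterizes the kernels. Section 4 treats estimation, and Section 5 discusses related measures. Section 6 is devoted to Gaussian and Laplacian kernels, and Section 7 to examples. Section 8 concludes.

## General notations

We write $[d]:=\{1,\dots,d\}$, $V_u:=(V_j,\ j\in u)$ and $V_{\sim u}:=V_{[d]\setminus u}$. The norm $\|\cdot\|$ is Euclidean. The convex order $A\preceq B$ means that $\mathbb E\phi(A)\le\mathbb E\phi(B)$ for every convex $\phi$. A set function $F$ is submodular if $F(A\cup B)+F(A\cap B)\le F(A)+F(B)$, and supermodular if $-F$ is submodular. Kernels are symmetric and positive semidefinite. A kernel is called convex (concave) if it is so in each argument separately.

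## 2. ANOVA functionals and their closures

We consider a centered output of the following form.

**(A1)** $Y=g(V_1,\dots,V_d)\in\mathbb R^n$, where the $V_j$ are independent, $\mathbb E\|Y\|<\infty$ and $\mathbb EY=0$.

Dependent inputs $X$ are handled by nested dependency models, as in [1, Appendix E]. Given a chain of groups, order the inputs so that each group is an initial segment. Then write $X_j=r_j(X_1,\dots,X_{j-1},V_j)$ with conditional quantile functions $r_j$ and independent uniform $V_j$. For an initial segment $u$, the AFs of $X_u$ in this dependency model are the AFs of $V_u$.

### 2.1. ANOVA functionals

Let $Y=\sum_{v\ne\emptyset}g_v(V_v)$ be the Hoeffding decomposition [15]. The AFs are
$$
G_u^{fo}:=\mathbb E[Y\mid V_u]=\sum_{v\subseteq u}g_v,\qquad 
G_u^{tot}:=Y-\mathbb E[Y\mid V_{\sim u}]=\sum_{v\cap u\neq\emptyset}g_v .
$$
Here and below, such sums run over nonempty $v$.

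**Example 1.** Let $Y=V_1V_2$, where $V_1$ is Bernoulli$(1/4)$ and $V_2$ is a uniform sign. The kernel $k(r,r')=|r||r'|$ is covered by [1, Lemma 4]. Since $G^{tot}_{\{1\}}=(V_1-\frac14)V_2$ and $G^{tot}_{\{1,2\}}=Y$,
$$
\mathcal D_k(G^{tot}_{\{1\}})=\tfrac{9}{64}>\tfrac{4}{64}=\mathcal D_k(G^{tot}_{\{1,2\}}).
$$
This reflects the known fact that conditional centering need not be an $L^p$ contraction for $p\ne2$; see [16].

Set $\omega_v:=\mathbb E\|g_v\|^2$ if $Y$ is square integrable, and $\omega_v:=\mathbb E\|g_v\|$ otherwise. Define
$$
a(u):=\sum_{v\subseteq u}\omega_v,\qquad b(u):=\sum_{v\cap u\ne\emptyset}\omega_v. \tag{2}
$$
In the square-integrable case, these are the non-normalized first-order and total Sobol' indices. For any nonnegative weights, one checks term by term that

**(P)** $a$ and $b$ are nondecreasing, $a$ is supermodular, $b$ is submodular, $a\le b$, and $a([d])=b([d])$.

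### 2.2. Random closures

**Definition 1.** A *closure scale* is a family $(c_t)_{0<t<1}$ of maps from $2^{[d]}$ to itself such that
$$
u\subseteq c_t(u),\qquad c_t(c_t(u))=c_t(u),\qquad c_s(w)\subseteq c_t(u)\quad\text{for } s\le t,\ w\subseteq u .
$$

**Lemma 1.** Assume (P).

(i) Among the sets $v\supseteq u$, the function $F_t(v):=b(v)-t\,a(v)$ has a largest minimizer $c_t(u)$. The family $(c_t)$ is a closure scale.

(ii) We have
$$
b(u)=\int_0^1a(c_t(u))\,dt\qquad\text{for all } u\subseteq[d]. \tag{3}
$$

(iii) Let $(c'_t)$ be any closure scale satisfying (3). Then $c'_t(u)\subseteq c_t(u)$ for all $t$, and $a(c'_t(u))=a(c_t(u))$ for all but finitely many $t$.

*Proof.* See Appendix A. □

Thus every total Sobol' index is an average of first-order indices of larger groups, and these groups can be chosen monotonically in $u$.

**Definition 2.** Let $\Lambda$ be uniform on $(0,1)$ and independent of $V$. The *closure AF* of $u$ is
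$$
T_u:=G^{fo}_{c_\Lambda(u)} .
$$

The law of $T_u$ is a mixture of the laws of at most $d-|u|+1$ first-order AFs.

**Theorem 1.** Assume (A1), and let $w\subseteq u\subseteq[d]$.

(i) There are $\sigma$-fields $\mathcal G_u\supseteq\sigma(V_u)$, increasing in $u$, such that $T_u=\mathbb E[Y\mid\mathcal G_u]$. In particular,
$$
G_w^{fo}\preceq G_u^{fo}\preceq T_u,\qquad 0=T_\emptyset\preceq T_w\preceq T_u\preceq T_{[d]}=Y .
$$

(ii) $T_w=T_u$ a.s. iff $G_w^{tot}=G_u^{tot}$ a.s. Likewise, $T_u=G_u^{fo}$ a.s. iff $G_u^{tot}=G_u^{fo}$ a.s.

If $Y$ is square integrable, then also:

(iii) $\mathbb E\|T_u\|^2=\mathbb E\|G_u^{tot}\|^2$.

(iv) Every closure scale for which (iii) holds for all $u$ yields a.s. the same functionals $T_u$.

*Proof.* See Appendix B. □

**Remark 1.** Mixing $G_u^{fo}$ with $Y$ so as to match the total variance does not give (i). For $Y=V_1V_2+V_3$ with uniform signs, that rule assigns $V_1V_2$ to $\{1,2\}$, while the variable assigned to $\{1\}$ takes the values $\pm2$ with positive probability.

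## 3. Kernels for monotone dependence measures

Let $K\subseteq\mathbb R^n$ be closed and convex with $0$ in its interior, and let $k$ be a continuous kernel on $K$. We assume that

**(A2)** $Y\in K$ a.s., and $\mathbb E\sqrt{k(G_u^{fo},G_u^{fo})}<\infty$ for all $u$.

Each $T_u$ then takes values in $K$ and has the same integrability property. For a law $\nu$ on $K$, put $U_\nu(x):=\int k(x,y)\,\nu(dy)$.

**Definition 3.** The kernel $k$ is *admissible* on $K$ if there is a sign $\epsilon\in\{-1,1\}$ such that $\epsilon U_\nu$ is convex on $K$ for every centered law $\nu$ supported by at most $n+1$ points of $K$.

Convex and concave kernels, and hence all kernels of [1, Lemma 4], are admissible. The converse is false (see Section 6).

**Lemma 2.** Let $k$ be admissible, let $B$ be a centered $K$-valued random vector, and let $A=\mathbb E[B\mid\mathcal G]$ for some $\sigma$-field $\mathcal G$. If $\sqrt{k(A,A)}$ and $\sqrt{k(B,B)}$ are integrable, then $\mathcal D_k(A)\le\mathcal D_k(B)$.

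*Proof.* See Appendix C. □

**Theorem 2.** The following statements are equivalent. The inequalities are required for all $d$, all models satisfying (A1)–(A2), and all $w\subseteq u$.

(i) $k$ is admissible on $K$.

(ii) $\mathcal D_k(G_w^{fo})\le\mathcal D_k(G_u^{fo})$.

(iii) $\mathcal D_k(T_w)\le\mathcal D_k(T_u)$.

If $k$ is not admissible, then each of (ii) and (iii) fails for a model with two finitely valued inputs.

*Proof.* See Appendix D. □

When $\mathcal D_k(Y)>0$, define for $q>0$ the indices
$$
S_u^{k,q}:=\left(\frac{\mathcal D_k(G_u^{fo})}{\mathcal D_k(Y)}\right)^q,\qquad 
S_{T_u}^{k,q}:=\left(\frac{\mathcal D_k(T_u)}{\mathcal D_k(Y)}\right)^q .
$$
The first one is the first-order index of [1].

**Corollary 1.** Assume (A1)–(A2), and let $k$ be admissible with $\mathcal D_k(Y)>0$.

(i) $0\le S_u^{k,q}\le S_{T_u}^{k,q}\le1$, and both indices are nondecreasing in $u$.

(ii) Suppose that $\mathcal D_k$ vanishes on no centered law other than $\delta_0$. Then $S_{T_u}^{k,q}=0$ iff $Y$ is a.s. a function of $V_{\sim u}$.

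(iii) $S_{T_u}^{k,q}=S_u^{k,q}$ if $Y$ is the sum of a function of $V_u$ and a function of $V_{\sim u}$. Also, $S_{T_u}^{k,q}=1$ if $Y$ is a function of $V_u$.

(iv) For $k(r,r')=\|r\|^2\|r'\|^2$ and $q=1/2$, these are the first-order and total GSIs of the first type. For $n=1$ they are the Sobol' indices.

*Proof.* Point (i) follows from Theorem 1(i) and Lemma 2. Points (ii) and (iii) follow from Theorem 1(ii), by comparing $T_u$ with $T_\emptyset$, $G_u^{fo}$ and $T_{[d]}$. Point (iv) is Theorem 1(iii). □

## 4. Empirical dependence measures

Since $b(v)=a([d])-a([d]\setminus v)$, each set $c_t(u)$ can be found from polynomially many values of $a$ by submodular minimization [17]. In practice the weights are estimated, and a minimizer may jump under a small perturbation. Averaging over $\Lambda$ removes this instability.

Fix nonnegative weights $\tilde\omega_v$, for instance from a pilot sample. Let $(\tilde c_t)$ be the scale obtained from them through (2) and Lemma 1, and put
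$$
\tilde T_u:=G^{fo}_{\tilde c_\Lambda(u)},\qquad \rho:=\sum_v|\omega_v-\tilde\omega_v| .
$$
With $J:=\tilde c_\Lambda(u)$ and independent copies $V^1,\dots,V^{m_1}$ of $V$, let
$$
\widehat T:=\frac1{m_1}\sum_{l=1}^{m_1}\big[g(V_J,V^l_{\sim J})-g(V^l)\big].
$$
From $2m$ independent copies $\widehat T_i,\widehat T_i'$ of $\widehat T$, form
$$
\widehat{\mathcal D}:=\Big|\frac1m\sum_{i=1}^mk(\widehat T_i,\widehat T_i')-k(0,0)\Big| .
$$

**(A3)** $k$ is a bounded continuous kernel on $\mathbb R^n$, and every $k(\cdot,y)$ has an $L$-Lipschitz gradient.

**Theorem 3.** Assume (A1) and $\mathbb E\|Y\|^2<\infty$.

(i) $\mathbb E\|T_u-\tilde T_u\|^2\le2\rho$ for every $u$.

(ii) Under (A3),
$$
\Big(\mathbb E\big|\widehat{\mathcal D}-\mathcal D_k(T_u)\big|^2\Big)^{1/2}\le 2L\rho+\frac{2L\,\mathbb E\|Y\|^2}{m_1}+\frac{\sup|k|}{\sqrt m}.
$$

*Proof.* See Appendix E. □

## 5. Relations to other importance measures

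**Complementary indices.** A total index is often defined as one minus the first-order index of the complementary group. For $S_u^{k,q}$, this definition violates Corollary 1. Indeed, take $Y=V_1+V_2$ with uniform signs and $k(r,r')=|r||r'|$. Both first-order indices equal $1$, so both complementary indices vanish.

**MMD indices.** The proof of Theorem 1 applies unchanged to outputs in a separable Hilbert space. Take for $Y$ a centered feature vector of the model output. Then (3) expresses each total MMD index of [7] as an average of closed MMD indices.

**Shapley effects.** Property (P) also holds with $b(u)=\sum_v\omega_v|u\cap v|/|v|$, which is the sum over $u$ of the Shapley effects [18]. These sums are therefore also the second moments of a martingale indexed by the subsets of inputs.

## 6. Gaussian and Laplacian kernels

Let $K$ be the ball of radius $C$ centered at $0$. The Gaussian kernel $e^{-\alpha\|r-r'\|^2}$ is concave on $K$ only for $\alpha C^2\le1/8$, which is the range given in [1, Section 7]. Put
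$$
h(t):=(1-t^2)e^{-t^2/2},\qquad \kappa:=\max_{t>0}\frac{1-h(t)}t\approx1.0144 .
$$

**Lemma 3.** Let $\alpha>0$.

(i) For $n=1$, the Gaussian kernel is admissible on $K$ iff $\alpha C^2\le1/(2\kappa^2)\approx0.486$.

(ii) For every $n$, it is admissible if $\alpha C^2\le1/4$, and it is not admissible if $\alpha C^2>1/(2\kappa^2)$.

(iii) The Laplacian kernel $e^{-\alpha\|r-r'\|_1}$ is never admissible.

*Proof.* See Appendix F. □

By Theorem 2, Point (iii) shows that no choice of $\alpha$ makes the Laplacian first-order index monotone for all models. This corrects a claim of [1, Section 7].

## 7. Analytical examples

### 7.1. Sobol' function

For uniform inputs on $(0,1)$ and $\gamma_j\ge0$, let
$$
Y=\prod_{j=1}^d\frac{|4V_j-2|+\gamma_j}{1+\gamma_j}-1,\qquad P_v:=\prod_{j\in v}\Big(1+\frac1{3(1+\gamma_j)^2}\Big).
$$
Then $a(v)=P_v-1$ and $b(v)=P_{[d]}(1-1/P_v)$. Thus $F_t(v)$ is a strictly concave function of $P_v$, and $c_t(u)$ is either $u$ or $[d]$. Comparing the two values gives
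$$
T_u=G_u^{fo}\ \text{ if }\Lambda<1/P_u,\qquad T_u=Y\ \text{ otherwise}.
$$
For the parameters used in [1], $1/P_{\{j\}}$ equals $3/4$ when $\gamma_j=0$, and about $0.994$ when $\gamma_j=6.52$.

### 7.2. A bivariate function

Theorem 1 preserves the trace of the covariance of $G_u^{tot}$. The GSIs of the second type use its Frobenius norm, that is, the kernel $\langle r,r'\rangle^2$. No construction can preserve both in general. In particular, the trace cannot be replaced by the whole covariance matrix.

**Lemma 4.** Let $Y=(V_1V_2,\ V_2-\frac12)$, where $V_1$ is a uniform sign and $V_2$ is Bernoulli$(1/2)$. No centered random vector $T$ satisfies both of the following conditions:

(i) $\mathcal D_k(T)\le\mathcal D_k(Y)$ for all convex kernels;

(ii) $\mathcal D_k(T)=\mathcal D_k(G^{tot}_{\{1\}})$ for the kernels $\|r\|^2\|r'\|^2$ and $\langle r,r'\rangle^2$.

*Proof.* See Appendix G. □

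## 8. Conclusion

Closure AFs preserve the total Sobol' indices and the first-type GSIs. They give monotone total indices for every continuous kernel that gives monotone first-order indices, and these kernels are exactly the admissible ones. Their laws differ in general from those of the classical total AFs, which Example 1 shows to be unavoidable. For dependent inputs they depend on the chosen dependency model, as the classical total AFs do. The exact Gaussian threshold for $n\ge2$, which Lemma 3 only brackets, remains open.

## Appendix A. Proof of Lemma 1

For Point (i), let $s\le t$ and $w\subseteq u$. Let $A$ minimize $F_s$ over the supersets of $w$, and let $B$ minimize $F_t$ over the supersets of $u$. Then
$$
F_t(A\cup B)-F_t(B)\le F_t(A)-F_t(A\cap B)\le F_s(A)-F_s(A\cap B)\le0 .
$$
The three steps use the submodularity of $F_t$, the monotonicity of $a$, and the inclusion $A\cap B\supseteq w$. Hence $A\cup B$ also minimizes $F_t$ over the supersets of $u$.

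Taking $(s,w)=(t,u)$ shows that the minimizers are closed under unions, so a largest one exists. The general case then gives $c_s(w)\subseteq c_t(u)$. Finally, every strict superset of $c_t(u)$ has a strictly larger value of $F_t$, so $c_t(c_t(u))=c_t(u)$.

For Point (ii), the function $\Phi(t):=\min_{v\supseteq u}F_t(v)$ is continuous and piecewise affine on $[0,1]$. If $\Phi$ is differentiable at $t\in(0,1)$ and $v$ is any minimizer at $t$, then the line $s\mapsto F_s(v)$ touches $\Phi$ from above at $t$. Therefore
$$
\Phi'(t)=-a(v). \tag{4}
$$
By (P), $\Phi(0)=b(u)$ and $\Phi(1)=0$. Integrating (4) gives (3).

For Point (iii), fix $t$ and $u$, and put $z:=c'_t(u)$. For $s\le t$ we have $z\subseteq c'_s(z)\subseteq c'_t(z)=z$. For $s\ge t$ we have $u\subseteq z\subseteq c'_s(u)$, so $c'_s(z)=c'_s(u)$. Applying (3) to $z$ gives
$$
b(z)=t\,a(z)+\int_t^1a(c'_s(u))\,ds .
$$
For any $v\supseteq u$, the set $c'_s(v)$ contains both $v$ and $c'_s(u)$. Applying (3) to $v$ gives
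$$
b(v)\ge t\,a(v)+\int_t^1a(c'_s(u))\,ds .
$$
Thus $z$ minimizes $F_t$ over the supersets of $u$. Hence $z\subseteq c_t(u)$, and (4) gives the remaining claim.

## Appendix B. Proof of Theorem 1

Let $J\subseteq[d]$ be a random set that is a function of $\Lambda$. Let $\mathcal G(J)$ be generated by $\Lambda$ and the events $\{j\in J,\ V_j\in E\}$, for $j\in[d]$ and measurable $E$. The event $\{J=v\}$ belongs to both $\mathcal G(J)$ and $\sigma(\Lambda,V_v)$, and these $\sigma$-fields have the same trace on it. Since $\Lambda$ is independent of $V$,
$$
\mathbb E[Y\mid\mathcal G(J)]=G_J^{fo}. \tag{5}
$$
If $J\subseteq J'$, then $\mathcal G(J)\subseteq\mathcal G(J')$, because
$$
\{j\in J,\ V_j\in E\}=\{j\in J\}\cap\{j\in J',\ V_j\in E\}.
$$
Taking $\mathcal G_u:=\mathcal G(c_\Lambda(u))$ and using Jensen's inequality proves Point (i), except for the identity $T_\emptyset=0$. That identity follows from (3), since $b(\emptyset)=0$.

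For Point (ii), the uniqueness of the Hoeffding decomposition shows that a sum of distinct components $g_v$ vanishes iff all their weights $\omega_v$ vanish. Hence $T_w=T_u$ a.s. iff $a(c_\Lambda(w))=a(c_\Lambda(u))$ a.s. These two variables are ordered, and their means are $b(w)$ and $b(u)$. So the condition is $b(w)=b(u)$, which means $G_w^{tot}=G_u^{tot}$. In the same way, $T_u=G_u^{fo}$ iff $b(u)=a(u)$, which means $G_u^{tot}=G_u^{fo}$.

For Point (iii), orthogonality and (3) give
$$
\mathbb E\|T_u\|^2=\mathbb E\,a(c_\Lambda(u))=b(u)=\mathbb E\|G_u^{tot}\|^2 .
$$

For Point (iv), the same computation shows that such a scale $(c'_t)$ satisfies (3). By Lemma 1(iii), $G^{fo}_{c_t(u)}-G^{fo}_{c'_t(u)}$ is a sum of components of zero weight for all but finitely many $t$.

## Appendix C. Proof of Lemma 2

Write $Q(\mu):=\iint k\,d\mu\,d\mu-k(0,0)$, so that $\mathcal D_k=|Q|$. We use $Q$, $U$ and $\mathcal D_k$ both for laws and for random vectors.

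First, let $\mu$ be a centered law on $K$ that integrates $\sqrt{k(y,y)}$. Since $|k(x,y)|\le\sqrt{k(x,x)k(y,y)}$, the function $U_\mu$ is finite and continuous. We show that $\epsilon U_\mu$ is convex. Fix $x_1,x_2\in K$ and $\lambda\in[0,1]$, and put
$$
\Delta(y):=\epsilon\big[\lambda k(x_1,y)+(1-\lambda)k(x_2,y)-k(\lambda x_1+(1-\lambda)x_2,y)\big].
$$
In finite dimension, the mean of an integrable random vector lies in every convex set that contains its values. Hence $(0,\int\Delta\,d\mu)$ is a finite convex combination of points $(y_i,\Delta(y_i))$ with $y_i\in K$.

Minimizing $\int\Delta\,d\nu$ over the centered laws $\nu$ on these $y_i$ is a linear program with $n+1$ equality constraints. Its minimum is attained by a law with at most $n+1$ atoms, so it is nonnegative by admissibility. Thus $\int\Delta\,d\mu\ge0$, as required.

Second, the symmetry of $k$ gives
$$
Q(B)-Q(A)=\mathbb E\psi(B)-\mathbb E\psi(A),\qquad\psi:=U_A+U_B, \tag{6}
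$$
and all terms are integrable. As $\epsilon\psi$ is convex and continuous on $K$, Jensen's inequality gives $\epsilon Q(A)\le\epsilon Q(B)$. The same argument for the pair $(0,A)$ gives $0\le\epsilon Q(A)$. Hence $|Q(A)|\le|Q(B)|$.

## Appendix D. Proof of Theorem 2

Point (i) implies (ii) and (iii) by Lemma 2 and Theorem 1(i). Conversely, assume that (ii) or (iii) holds for all models with two finitely valued inputs.

Let $\mathcal M$ be the set of finitely supported centered laws on $K$. We call $\mu$ a *merge* of $\nu\in\mathcal M$ if
$$
\mu=\nu-p\eta+p\delta_x ,
$$
where $0<p<1$, $\eta$ is a law with mean $x$, and $p\eta\le\nu$.

*Step 1: a merge satisfies $|Q(\mu)|\le|Q(\nu)|$.* We may assume that $\sigma^2:=\int\|y-x\|^2\eta(dy)>0$. For $0\le r\le p$, put $\nu_r:=\mu+r(\eta-\delta_x)\in\mathcal M$. Then $\nu_0=\mu$ and $\nu_p=\nu$.

Fix $r\in(0,p]$ and a symbol $*\notin K$. Take independent inputs
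$$
V_1\sim r\delta_*+(\mu-r\delta_x),\qquad V_2\sim\eta .
$$
Set $Y:=V_2$ if $V_1=*$, and $Y:=V_1$ otherwise. Then $Y\sim\nu_r$ and $G^{fo}_{\{1\}}\sim\mu$. Under (ii), the choice $r=p$ proves the claim.

Under (iii), note that
$$
Y-G^{fo}_{\{1\}}=\mathbf 1_{\{V_1=*\}}(V_2-x),\qquad G^{fo}_{\{2\}}=r(V_2-x).
$$
Hence $a(\{1,2\})-a(\{1\})=r\sigma^2$ and $a(\{1,2\})-b(\{1\})=r^2\sigma^2$. By (3), $c_\Lambda(\{1\})=\{1\}$ with probability $r$. Therefore
$$
T_{\{1\}}\sim r\mu+(1-r)\nu_r=\nu_{r(1-r)},
$$
and (iii) gives $|Q(\nu_{r(1-r)})|\le|Q(\nu_r)|$. The iterates of $r\mapsto r(1-r)$ starting from $p$ decrease to $0$, and $Q(\nu_r)$ is a polynomial in $r$. The claim follows.

*Step 2: $Q$ has a constant sign on $\mathcal M$.* Suppose that $Q(\mu)>0>Q(\nu)$ for some $\mu,\nu\in\mathcal M$. Then $Q(t\mu+(1-t)\nu)=0$ for some $t\in(0,1)$. For $0<\beta_1<t$ and $0<\beta_2<1-t$, the law
$$
\beta_1\mu+\beta_2\nu+(1-\beta_1-\beta_2)\delta_0
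$$
is a merge of $t\mu+(1-t)\nu$. By Step 1, $Q$ vanishes on it. This value of $Q$ is a polynomial in $(\beta_1,\beta_2)$, so the polynomial is identically zero. Evaluating at $(1,0)$ gives $Q(\mu)=0$, a contradiction. Hence $|Q|=\epsilon Q$ on $\mathcal M$ for a fixed sign $\epsilon$.

*Step 3: convexity.* Let $\nu\in\mathcal M$, and let $\eta$ be a two-point law on $K$ with mean $x$. Since $0$ is interior to $K$, there is $p\in(0,1)$ such that $y:=-px/(1-p)\in K$. For $0<\tau<1$, the law
$$
(1-\tau)\nu+\tau\big(p\delta_x+(1-p)\delta_y\big)
$$
is a merge of $(1-\tau)\nu+\tau\big(p\eta+(1-p)\delta_y\big)$. Steps 1 and 2 give
$$
0\le2\tau p\,\epsilon\Big(\int U_\nu\,d\eta-U_\nu(x)\Big)+O(\tau^2).
$$
Dividing by $\tau$ and letting $\tau\to0$ shows that $\epsilon U_\nu$ is convex.

## Appendix E. Proof of Theorem 3

For Point (i), we use the standard passage from nested minimizers to the level sets of a vector (see [19]). Fix $u$, and let
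$$
\Theta:=\{\xi\in[0,1]^d:\ \xi_j=0\text{ for }j\in u\}.
$$
Define $\theta\in\Theta$ by $\theta_j:=\inf\{t:j\in c_t(u)\}$, with $\inf\emptyset:=1$. Define $\tilde\theta$ from $(\tilde c_t)$ in the same way. For $\xi\in\Theta$, (2) gives
$$
\int_0^1F_t(\{j:\xi_j<t\})\,dt=\sum_v\omega_v\Big(\frac12+\varphi_v(\xi)\Big),\qquad 
\varphi_v(\xi):=\frac12\max_{j\in v}\xi_j^2-\min_{j\in v}\xi_j .
$$
We have $\{j:\theta_j<t\}=c_t(u)$ for almost every $t$. So $\theta$ minimizes $\sum_v\omega_v\varphi_v$ on $\Theta$, and likewise $\tilde\theta$ minimizes $\sum_v\tilde\omega_v\varphi_v$.

Put $M_v:=\max_{j\in v}\theta_j$, $\tilde M_v:=\max_{j\in v}\tilde\theta_j$ and $I:=\{j:\theta_j<\tilde\theta_j\}$. For small $\tau>0$, the vectors $\theta+\tau\mathbf 1_I$ and $\tilde\theta-\tau\mathbf 1_I$ lie in $\Theta$. The right derivatives of $\varphi_v$ along them at $\tau=0$ are
$$
\chi_v=M_v\mathbf 1\{\text{some maximizer of }\theta\text{ is in }I\}-\mathbf 1\{\text{all minimizers of }\theta\text{ are in }I\},
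$$
$$
\tilde\chi_v=-\tilde M_v\mathbf 1\{\text{all maximizers of }\tilde\theta\text{ are in }I\}+\mathbf 1\{\text{some minimizer of }\tilde\theta\text{ is in }I\},
$$
where maximizers and minimizers are indices in $v$. Both numbers lie in $[-1,1]$. By optimality,
$$
\sum_v\omega_v\chi_v\ge0,\qquad\sum_v\tilde\omega_v\tilde\chi_v\ge0. \tag{7}
$$

The following three implications hold.

- If some minimizer of $\tilde\theta$ is in $I$, then $\min_v\theta<\min_v\tilde\theta$, so all minimizers of $\theta$ are in $I$.
- If some maximizer of $\theta$ is in $I$, then $M_v<\tilde M_v$.
- If $M_v<\tilde M_v$, then all maximizers of $\tilde\theta$ are in $I$.

Together they give $(\tilde M_v-M_v)_+\le-\chi_v-\tilde\chi_v$. By (7),
$$
\sum_v\omega_v(\tilde M_v-M_v)_+\le\sum_v(\tilde\omega_v-\omega_v)\tilde\chi_v\le\rho,
$$
$$
\sum_v\tilde\omega_v(\tilde M_v-M_v)_+\le\sum_v(\omega_v-\tilde\omega_v)\chi_v\le\rho .
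$$
Exchange the two weight systems in the second bound, and add the result to the first. This gives $\sum_v\omega_v|M_v-\tilde M_v|\le2\rho$.

Almost surely, $T_u=\sum_v\mathbf 1_{\{\Lambda>M_v\}}g_v$ and $\tilde T_u=\sum_v\mathbf 1_{\{\Lambda>\tilde M_v\}}g_v$. By orthogonality,
$$
\mathbb E\|T_u-\tilde T_u\|^2=\sum_v\omega_v|M_v-\tilde M_v|\le2\rho .
$$

For Point (ii), let $B$ be square integrable and $A=\mathbb E[B\mid\mathcal G]$. In the Taylor expansion of $k(B,y)$ at $A$, the linear term has mean zero. So $|\mathbb Ek(B,y)-\mathbb Ek(A,y)|\le\frac L2\mathbb E\|B-A\|^2$ for every $y$, and (6) yields
$$
|Q(B)-Q(A)|\le L\,\mathbb E\|B-A\|^2. \tag{8}
$$
By (5), $A:=G^{fo}_{c_\Lambda(u)\cap\tilde c_\Lambda(u)}$ is a conditional expectation of both $T_u$ and $\tilde T_u$. Given $\Lambda$, the differences $T_u-A$ and $\tilde T_u-A$ involve disjoint sets of components. Hence (8) gives
$$
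|Q(T_u)-Q(\tilde T_u)|\le L\big(\mathbb E\|T_u-A\|^2+\mathbb E\|\tilde T_u-A\|^2\big)=L\,\mathbb E\|T_u-\tilde T_u\|^2\le2L\rho .
$$

Given $(\Lambda,V)$, the summands of $\widehat T$ are i.i.d. with mean $\tilde T_u$. Each has unconditional second moment $2\,\mathbb E\,b(J)\le2\,\mathbb E\|Y\|^2$. By (8) again,
$$
|Q(\widehat T)-Q(\tilde T_u)|\le\frac{2L\,\mathbb E\|Y\|^2}{m_1}.
$$
Finally, the quantity inside the absolute value defining $\widehat{\mathcal D}$ has mean $Q(\widehat T)$ and standard deviation at most $\sup|k|/\sqrt m$. The triangle inequality concludes the proof.

## Appendix F. Proof of Lemma 3

After rescaling, the Gaussian kernel is $e^{-\|x-y\|^2/2}$ on the ball of radius $R:=C\sqrt{2\alpha}$. Since $U_{\delta_0}$ is not convex, the sign must be $\epsilon=-1$. Differentiating twice, admissibility means that
$$
\mathbb E\Big[\big(1-\langle x-Z,e\rangle^2\big)\exp\big(-\tfrac12\|x-Z\|^2\big)\Big]\ge0 \tag{9}
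$$
for all $\|x\|\le R$, all unit vectors $e$, and all centered $Z$ taking at most $n+1$ values in the ball.

For Point (i), condition (9) reads $\mathbb Eh(x-Z)\ge0$. By the definition of $\kappa$, we have $h(t)\ge1-\kappa|t|$. For $x,z\in[-R,R]$ we also have $|x-z|\le R-xz/R$, because $(R\mp x)(R\pm z)\ge0$. Thus $\mathbb Eh(x-Z)\ge1-\kappa R$, and $R\le1/\kappa$ is sufficient.

Conversely, let $t_0$ attain the maximum defining $\kappa$. We have $(1+t)e^{-t^2/2}\ge1$ on $[0,1]$, with strict inequality near $t=1$. So $(1-h(t))/t$ is at most $1$ on $(0,1]$ and exceeds $1$ just to the right of $1$. Hence $t_0>1>1/\kappa$. Moreover, $\kappa t_0=1-h(t_0)\le2$.

If $R>1/\kappa$, choose $x$ with $1/\kappa<x<\min(R,t_0)$. Let $Z=x-t_0$ with probability $x/t_0$, and $Z=x$ otherwise. Then $Z$ is centered. It lies in $[-R,R]$, because $0<t_0-x<1/\kappa<R$. Finally, $\mathbb Eh(x-Z)=1-\kappa x<0$.

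For Point (ii), the negative statement follows by restriction to a line. For the positive one, use $(1-s)e^{-s/2}\ge(1-s)e^{-1/2}$ for $s\ge0$. The left side of (9) is then at least
$$
e^{-1/2}\big(1-\mathbb E\|x-Z\|^2\big)\ge e^{-1/2}(1-2R^2),
$$
which is nonnegative when $\alpha C^2\le1/4$.

For Point (iii), the restriction of $U_{\delta_0}$ to a coordinate axis is $e^{-\alpha|t|}$. This function is neither convex nor concave on any neighbourhood of $0$.

## Appendix G. Proof of Lemma 4

The covariance of $Y$ is $\operatorname{diag}(\frac12,\frac14)$, and that of $G^{tot}_{\{1\}}=(V_1V_2,0)$ is $\operatorname{diag}(\frac12,0)$. Suppose that $T=(T^{(1)},T^{(2)})$ satisfies (i) and (ii).

By (ii), the trace and the Frobenius norm of the covariance of $T$ both equal $\frac12$. This covariance is therefore $\frac12ee^{\top}$ for a unit vector $e=(e_1,e_2)$.

If $\phi\ge0$ is convex and $\phi(0)=0$, then $\phi(r)\phi(r')$ is a convex kernel. So (i) gives $\mathbb E\phi(T)\le\mathbb E\phi(Y)$. The choice $\phi(y)=\langle y,e\rangle^2$ yields $\frac12\le\frac12e_1^2+\frac14e_2^2$. Hence $e_2=0$ and $T^{(2)}=0$ a.s.

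The function $\phi(y)=(|y_1|-y_2-\frac12)_+$ vanishes at $Y$, so $|T^{(1)}|\le\frac12$ a.s. Then $\mathbb E\|T\|^2\le\frac14$, which contradicts $\mathbb E\|T\|^2=\frac12$.

## References

[1] M. Lamboni, Kernel-based measures of association between inputs and outputs using ANOVA, arXiv:2311.14894 (2023).

[2] I. M. Sobol', Sensitivity estimates for nonlinear mathematical models, Math. Modelling Comput. Exp. 1 (1993) 407–414.

[3] T. Homma, A. Saltelli, Importance measures in global sensitivity analysis of nonlinear models, Reliab. Eng. Syst. Saf. 52 (1996) 1–17.

[4] M. Lamboni, H. Monod, D. Makowski, Multivariate sensitivity analysis to measure global contribution of input factors in dynamic models, Reliab. Eng. Syst. Saf. 96 (2011) 450–459.

[5] F. Gamboa, A. Janon, T. Klein, A. Lagnoux, Sensitivity analysis for multidimensional and functional outputs, Electron. J. Stat. 8 (2014) 575–603.

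[6] J.-C. Fort, T. Klein, N. Rachdi, New sensitivity analysis subordinated to a contrast, arXiv:1305.2329 (2013).

[7] S. Da Veiga, Kernel-based ANOVA decomposition and Shapley effects – Application to global sensitivity analysis, arXiv:2101.05487 (2021).

[8] J. Bect, X. Zhu, Uncertainty functionals revisited: Concavity and Jensen's inequality, arXiv:2605.18100 (2026).

[9] T. Larsen, A. Alexanderian, A new kernel-based approach for the global sensitivity analysis of models with correlated inputs, arXiv:2603.00849 (2026).

[10] D. M. Topkis, Minimizing a submodular function on a lattice, Oper. Res. 26 (1978) 305–321.

[11] P. Dütting, M. Feldman, Y. Gal Tzur, Combinatorial contracts beyond gross substitutes, arXiv:2309.10766 (2023).

[12] T-H. H. Chan, S. Ma, Density decomposition in dual-modular optimization: Markets, fairness, and contracts, arXiv:2505.19499 (2025).

[13] P. Milgrom, I. Segal, Envelope theorems for arbitrary choice sets, Econometrica 70 (2002) 583–601.

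[14] M. J. Machina, "Expected utility" analysis without the independence axiom, Econometrica 50 (1982) 277–323.

[15] W. Hoeffding, A class of statistics with asymptotically normal distribution, Ann. Math. Statist. 19 (1948) 293–325.

[16] E. Shargorodsky, T. Sharia, Sharp estimates for conditionally centred moments and for compact operators on $L^p$ spaces, arXiv:2008.06925 (2020).

[17] A. Schrijver, A combinatorial algorithm minimizing submodular functions in strongly polynomial time, J. Combin. Theory Ser. B 80 (2000) 346–355.

[18] A. B. Owen, Sobol' indices and Shapley value, SIAM/ASA J. Uncertain. Quantif. 2 (2014) 245–251.

[19] F. Bach, Learning with submodular functions: A convex optimization perspective, Found. Trends Mach. Learn. 6 (2013) 145–373.
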